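\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\ri}{ri}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\theta^\star}
\newcommand{\Dkl}[2]{D_{\mathrm{KL}}\!\left(#1\,\middle\|\,#2\right)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bfseries Who Must Be Heard: Sharp Limits on Rescue and Corruption by Shared Interpretations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rodr\'iguez Farr\'es and Cerquides study social learning in which agents pool both their beliefs and their likelihood models, or interpretations, by geometric averaging. They show that one influential interpreter can rescue a population from a false hypothesis, or corrupt a population that would have learned the truth. We determine how far this sufficient condition is from a necessary one. With $d$ signals and $m$ hypotheses, and ties between hypotheses aside, a rescue that is possible at all can be driven by $d+m-2$ interpreters, and a corruption by $d$. Both numbers are optimal for all $d,m\ge2$, even with common data and coherent interpretations.

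Given a prescribed margin, enumerating these coalitions decides rescue (for common data) in time $L^{O(d+m)}$ and corruption in time $L^{O(d)}$ on inputs of length $L$. Both problems are NP-hard, and under the Exponential Time Hypothesis both exponents are optimal up to constant factors. Finally, when the signal set is unrestricted, well-specified agents realize any assignment of learned hypotheses to disjoint compact sets of influence vectors, provided no false hypothesis is assigned to a vector that gives one agent all the influence.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a community misreads its evidence, a natural remedy is to find someone who reads it well and give that person a larger audience. If nobody reads it well, the case may seem hopeless, and if everybody does, discussion may seem harmless. Both conclusions treat the reading that emerges from a discussion as no better and no worse than the readings that entered it.

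The model of Rodr\'iguez Farr\'es and Cerquides \cite{RC} lets us examine this reasoning. Agents exchange beliefs over one network and interpretations of the hypotheses over another. The interpretations merge into a weighted geometric mean, and the population learns the hypothesis that fits its data best under that mean. Theorem~7.12 of \cite{RC} confirms the remedy: if one agent misreads its data and another would read them correctly, suitable networks rescue everyone. With the roles exchanged, suitable networks corrupt everyone. Each construction places almost all interpretation influence on a single agent. We ask what else the interpretation network can achieve, and obtain three answers.

First, we find how many interpreters are needed. Suppose there are $d$ signals and $m$ hypotheses. If some network makes the truth the unique best fit, then so does a network dominated by at most $d+m-2$ agents. If some network makes a false hypothesis fit strictly better than the truth, then $d$ agents suffice. This turns the sufficient condition of \cite{RC} into an exact criterion. Neither number can be lowered. For example, there are populations of $d+m-2$ agents who all misread the same data, who are rescued whenever each has a small prescribed share of the influence, and who fail whenever one of them is ignored.

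Second, we describe how the outcome can depend on influence. With enough signals the dependence is essentially arbitrary, even for well-specified agents who all read one another's data correctly. Such a population can be corrupted by \emph{every} interpretation network in which nobody holds more than $99\%$ of the influence. With two agents and two hypotheses, the verdict can reverse $2d-1$ times as influence passes from one agent to the other, and no more.

Third, we show that the criterion has no computational shortcut. When only beliefs are shared, finding the best influence vector is a linear program. When interpretations are shared too, deciding whether rescue or corruption is possible is NP-hard, and under the Exponential Time Hypothesis (ETH) enumerating coalitions is optimal up to a constant in the exponent. With three signals and an inverse-polynomial margin, corruption can be decided in polynomial time while rescue remains NP-hard.

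\paragraph{A running example.}
We illustrate the results with a three-signal version of the vaccination scenario of \cite{RC}. Three communities see the same hospital data, which come from an effective vaccine. Each community alone concludes that the vaccine fails, and so does every pair. All three together can learn that it works. Section~\ref{subsec:example} gives the numbers.

\section{Related work}

\paragraph{Social learning with shared models.}
Log-linear belief aggregation with fixed likelihoods is studied in \cite{Nedic,Lalitha,Molavi}. There the score of a hypothesis is linear in the agents' influence. The closest work to ours is \cite{RC}, which adds a logarithmic pool \cite{GZ} of the likelihoods and gives a sign test for the outcome on any \emph{given} pair of networks. We use that test throughout. Concerning the outcomes that can be \emph{reached}, it proves the single-interpreter theorem above and exhibits an open set of well-specified configurations in which sharing hurts (Proposition~7.8). Theorems~\ref{thm:upper} and~\ref{thm:lower} complete the first result, and Theorem~\ref{thm:universal} strengthens the second. A related model with two communication channels is simulated in \cite{HHA}.

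\paragraph{Sparse mixtures and differences of convex functions.}
Choosing interpretation influence is a mixture selection problem in the sense of Cheng et al.\ \cite{Cheng}, who obtain sparse approximate solutions by sampling. Our sparse solutions lose nothing. They come from Carath\'eodory's counting argument together with the linearization step of difference-of-convex programming \cite{PL}. The main work lies in the matching examples. The idea behind Theorem~\ref{thm:universal} is that differences of log-sum-exp functions approximate all continuous functions on a compact convex set, as shown by Calafiore, Gaubert and Possieri \cite{CGP}. We realize this flexibility with well-specified agents and on all belief networks at once.

\paragraph{Hardness.}
Hardness is known for Bayesian reasoning in groups \cite{HJMR}, for ordering agents in sequential learning \cite{UWG}, and for budgeted changes of susceptibility in opinion dynamics \cite{CL}. In our problems the agents follow a simple rule, the limit has a closed form, and there is no budget. The difficulty comes from the normalizing constant of the pool. Our reductions pass through quadratic optimization on a simplex, whose link to combinatorial problems goes back to Motzkin and Straus \cite{MS}. They split a formula into blocks as P\u{a}tra\c{s}cu and Williams do for $k$-SUM \cite{PW}.

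\paragraph{Roadmap.}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:coalitions} finds the coalition sizes, Section~\ref{sec:phase} describes the dependence on influence, and Section~\ref{sec:complexity} gives the computational bounds. Sections~\ref{sec:discussion} and~\ref{sec:conclusions} discuss the results and conclude. Proofs are in Appendix~\ref{app:proofs}.

\section{Model}\label{sec:model}

\subsection{Notation and Preliminaries}

We write $\Delta(X)$ for the distributions on a finite set $X$, $\ri\Delta(X)$ for those with full support, $H$ for entropy, and $D_{\mathrm{KL}}$ for Kullback-Leibler divergence. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\one\{\cdot\}$ is an indicator. The vertices of a simplex are denoted $e_j$.

\subsection{Agents, networks, and updates}

There is a set $N$ of $n$ agents, a set $S$ of $d\ge2$ signals, and a set $\Theta$ of $m\ge2$ hypotheses, of which $\ts$ is true. A \emph{population} gives each agent $i$ a data distribution $f_i\in\ri\Delta(S)$ and an initial reading $l_i(\cdot\mid\theta)\in\ri\Delta(S)$ of each hypothesis. It has \emph{common data} if all $f_i$ are equal. It is \emph{well specified} if $f_i=l_i(\cdot\mid\ts)$ for all $i$.

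The belief network $A$ and the interpretation network $A'$ are primitive row-stochastic matrices with stationary distributions $\pi^A$ and $\pi^{A'}$. Agents start from $l_{i,0}=l_i$ and from beliefs with full support. They observe independent signals $\omega_{it}\sim f_i$ and update by
\[
l_{i,t}(s\mid\theta)\propto\prod_j l_{j,t-1}(s\mid\theta)^{a'_{ij}},
\qquad
\mu_{i,t}(\theta)\propto l_{i,t}(\omega_{it}\mid\theta)\prod_j\mu_{j,t-1}(\theta)^{a_{ij}},
\]
normalizing over $s$ and over $\theta$, respectively. \emph{Belief-only learning} replaces $A'$ by the identity.

For an influence vector $w\in\Delta(N)$ and data $p\in\Delta(S)$, define the pooled reading and its misfit by
\[
l^w(s\mid\theta)\propto\prod_j l_j(s\mid\theta)^{w_j},
\qquad
D_\theta(p,w):=\Dkl{p}{l^w(\cdot\mid\theta)}.
\]
If $l_j(s\mid\theta)\propto e^{x_j(s)}$ and $x_w:=\sum_jw_jx_j$, then
\begin{equation}\label{eq:misfit}
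D_\theta(p,w)=\log\sum_s e^{x_w(s)}-\sum_s p(s)x_w(s)-H(p).
\end{equation}
In particular $D_\theta$ is smooth and convex in $w$. We need one fact about the dynamics.

\begin{theorem}[{\cite[Theorem 5.4, Proposition 6.1, Remark 7.2]{RC}}]\label{thm:source}
Let $\bar f:=\sum_i\pi^A_if_i$. Almost surely, every agent's belief concentrates on the hypotheses that minimize $D_\theta(\bar f,\pi^{A'})$. Under belief-only learning it concentrates on those that minimize $\sum_i\pi^A_iD_\theta(f_i,e_i)$.
\end{theorem}

\subsection{Rescue and corruption}

\begin{definition}[Margins]\label{def:margin}
The sharing margin and the belief-only margin are
\begin{align*}
G(p,w)&:=\min_{\theta\ne\ts}D_\theta(p,w)-D_{\ts}(p,w),\\
G^{NS}(A)&:=\min_{\theta\ne\ts}\sum_i\pi^A_i\bigl(D_\theta(f_i,e_i)-D_{\ts}(f_i,e_i)\bigr).
\end{align*}
The pair $(A,A')$ \emph{rescues} the population if $G^{NS}(A)<0<G(\bar f,\pi^{A'})$, and \emph{corrupts} it if $G(\bar f,\pi^{A'})<0<G^{NS}(A)$. Agent $j$ \emph{reads $p$ correctly} if $G(p,e_j)>0$, and \emph{misreads} $p$ if $G(p,e_j)<0$.
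\end{definition}

By Theorem~\ref{thm:source}, belief in the truth tends to one under a positive margin and to zero under a negative one. A zero margin is a tie, and we count it as neither rescue nor corruption.

In \cite[Definition 7.9]{RC}, each hypothesis has a region of compatible distributions, and these regions may overlap. Coherent readings lie in the region of their hypothesis, and the data lie in the region of the truth only. We use a strong form of this requirement. A population is \emph{separated} if some half-space contains all data distributions and all readings of $\ts$, but no reading of a false hypothesis. Taking this half-space as the region of $\ts$, and its complement as the region of each other hypothesis, makes the population coherent with ground truth $\ts$.

\subsection{A running example: three demanding standards}\label{subsec:example}

Vaccination coverage is $70\%$. A severe case is vaccinated ($\mathsf v$), or is unvaccinated and belongs to one of two equally large groups ($\mathsf u_1,\mathsf u_2$). The vaccine is effective ($\theta_E$) if fewer than $70\%$ of severe cases are vaccinated, and not effective ($\theta_{NE}$) otherwise. Three communities observe $f=(\frac13,\frac13,\frac13)$, so $\ts=\theta_E$. They agree on what failure would look like, but each expects a working vaccine to make a different kind of case very rare (Table~\ref{tab:example}).

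\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
& $l_j(\cdot\mid\theta_E)$ & $l_j(\cdot\mid\theta_{NE})$\\
\midrule
Community 1 & $(1,64,64)/129$ & $(0.7,0.15,0.15)$\\
Community 2 & $(64,1,64)/129$ & $(0.7,0.15,0.15)$\\
Community 3 & $(64,64,1)/129$ & $(0.7,0.15,0.15)$\\
\bottomrule
\end{tabular}
\caption{Initial readings on the signals $(\mathsf v,\mathsf u_1,\mathsf u_2)$.}\label{tab:example}
\end{table}

The half-space $\{p(\mathsf v)<0.7\}$ separates this population, and \eqref{eq:misfit} gives
\begin{equation}\label{eq:example}
D_{\theta_E}(f,w)=\log\Bigl(\tfrac43\sum_{j=1}^3 64^{-w_j}\Bigr),
\qquad D_{\theta_{NE}}(f,w)\approx0.285 .
\end{equation}

\section{How Many Interpreters Are Needed}\label{sec:coalitions}

\subsection{An exact criterion}

The networks in \cite[Theorem 7.12]{RC} have $\pi^{A'}$ near a vertex of $\Delta(N)$. The extreme values of the margin need not occur at vertices, but they always occur on faces whose dimension does not grow with $n$.

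\begin{theorem}[Small coalitions suffice]\label{thm:upper}
For every population and every $p\in\Delta(S)$, the function $G(p,\cdot)$ attains its maximum on $\Delta(N)$ at a vector with at most $d+m-2$ nonzero entries. It attains its minimum at a vector with at most $d$ nonzero entries.
\end{theorem}

The numbers differ because a rescue must defeat all $m-1$ rivals at once, whereas a corruption needs only one rival to defeat the truth.

\begin{corollary}[Criterion for rescue and corruption]\label{cor:criterion}
Fix a population and a belief network $A$.
\begin{enumerate}
\item[(i)] If $G^{NS}(A)<0$, then $(A,A')$ rescues for some $A'$ if and only if $G(\bar f,w)>0$ for some $w$ supported on at most $d+m-2$ agents.
\item[(ii)] If $G^{NS}(A)>0$, then $(A,A')$ corrupts for some $A'$ if and only if $G(\bar f,w)<0$ for some $w$ supported on at most $d$ agents.
\end{enumerate}
\end{corollary}

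\subsection{Both numbers are optimal}

\begin{theorem}[Everyone may have to be heard]\label{thm:lower}
Let $d,m\ge2$.
\begin{enumerate}
\item[(i)] \emph{Rescue:} Let $n=d+m-2$ and $0<\eta\le1/n$. There are a separated population of $n$ agents with common data $f$ and a number $\eta'>0$ such that $G^{NS}(A)<0$ for every $A$, and
\[
G(f,w)>0\ \text{ if }\min_jw_j\ge\eta,
\qquad
G(f,w)<0\ \text{ if }\min_jw_j\le\eta'.
\]
\item[(ii)] \emph{Corruption:} Let $n=d$ and $0<\eta\le1/n$. The same statement holds with the signs of all three margins reversed.
\end{enumerate}
\end{theorem}

In (i), the influence vector needs no fine tuning: for small $\eta$, nearly every choice rescues the population. Yet no proper subset of the agents can do so, however it divides the influence. The margins are bounded away from zero on the sets in question, so the examples survive small perturbations of the data and the readings.

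\paragraph{In the running example.}
By \eqref{eq:example}, a single community gives $\theta_E$ a misfit of about $0.989$. Two communities do best with equal influence and reach $\log\frac53\approx0.511$. Both values exceed $0.285$, so the truth is discarded. When all three have equal influence, their exaggerations cancel and the misfit is $0$. Rescue therefore takes exactly $3=d+m-2$ interpreters.

\section{How the Outcome Depends on Influence}\label{sec:phase}

\subsection{Many signals: every phase diagram occurs}

Under belief-only learning, the influence vectors that make a given hypothesis the unique best fit form a convex set. The interpretation channel has no comparable structure, even for well-specified agents.

\begin{theorem}[Universality]\label{thm:universal}
Let $n,m\ge2$, and let $(K_\theta)_{\theta\in\Theta}$ be pairwise disjoint compact subsets of $\Delta(N)$, some possibly empty. The following are equivalent.
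\begin{enumerate}
\item[(a)] No $K_\theta$ with $\theta\ne\ts$ contains a vertex of $\Delta(N)$.
\item[(b)] On some finite signal set there is a well-specified population such that, for every $\theta$, every $w\in K_\theta$ and every convex combination $p$ of $f_1,\dots,f_n$, the hypothesis $\theta$ is the unique minimizer of $\theta'\mapsto D_{\theta'}(p,w)$.
\end{enumerate}
When they hold, the population can be chosen separated and such that every agent reads every $f_i$ correctly.
\end{theorem}

In other words, the population learns $\theta$ whenever $\pi^{A'}\in K_\theta$, whatever the belief network. This includes the case $A=A'$. Assigning the set $\{\max_jw_j\le1-\eta\}$ to one false hypothesis gives the following.

\begin{corollary}[Corruption without a misreader]\label{cor:all}
For all $n,m\ge2$ and $\eta>0$ there is, on some finite signal set, a separated and well-specified population in which every agent reads every agent's data correctly, and which is corrupted by every pair $(A,A')$ with $\max_j\pi^{A'}_j\le1-\eta$.
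\end{corollary}

\subsection{Few signals: the number of reversals}

A fixed signal set does restrict the diagram. For two agents and two hypotheses we can say by how much. The next statement singles out no true hypothesis and imposes no coherence condition.

\begin{proposition}[Reversals]\label{prop:reversals}
Let $n=2$, $\Theta=\{\theta_1,\theta_2\}$ and $p\in\Delta(S)$. The function
\[
t\longmapsto D_{\theta_2}\bigl(p,(1-t,t)\bigr)-D_{\theta_1}\bigl(p,(1-t,t)\bigr)
\]
either vanishes identically or has at most $2d-1$ zeros in $[0,1]$. For every $d\ge2$ there is a population with common data $p$ for which it changes sign $2d-1$ times in $(0,1)$.
\end{proposition}

\paragraph{In the running example.}
Treat Communities 2 and 3, equally weighted, as one bloc, and give Community 1 influence $t$. By \eqref{eq:example}, the truth is learned for $t$ between about $0.09$ and $0.63$, and discarded outside this range. Amplifying the same voice first rescues the population and then undoes the rescue.

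\section{Deciding Whether a Network Exists}\label{sec:complexity}

An input consists of a population with rational entries and a margin $\gamma$, where $1/\gamma$ is a positive integer written in unary. We write $L$ for its length and consider two promise problems.

\begin{itemize}
\item \textsc{Rescue}, for common data $f$: distinguish $\max_wG(f,w)\ge\gamma$ from $\max_wG(f,w)\le-\gamma$.
\item \textsc{Corruption}, for arbitrary data: distinguish $\min_{i,w}G(f_i,w)\le-\gamma$ from $\min_{i,w}G(f_i,w)\ge\gamma$.
\end{itemize}

Since $G(p,w)$ is a minimum of linear functions of $p$, minimizing over $i$ accounts for all belief networks. The unary margin ensures that the hardness below does not come from exponentially close ties.

\begin{proposition}[Enumeration]\label{prop:algorithm}
\textsc{Rescue} can be solved in time $L^{O(d+m)}$, and \textsc{Corruption} in time $L^{O(d)}$.
\end{proposition}

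ETH states that, for some $\varepsilon>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. It implies that each parameter in these exponents is needed.

\begin{theorem}[No shortcut]\label{thm:hard}
The following problems are NP-hard, even for separated populations:
\begin{enumerate}
\item[(i)] \textsc{Rescue} with two hypotheses, when every agent misreads the data;
\item[(ii)] \textsc{Rescue} with three signals, when every agent misreads the data;
\item[(iii)] \textsc{Corruption} with two hypotheses, for well-specified populations.
\end{enumerate}
Under ETH there is $c>0$ such that, for every sufficiently large fixed $K$, none of them can be solved in time $O(L^{cK})$ on inputs with $\max(d,m)\le K$.
\end{theorem}

On these inputs the problems ask precisely whether a rescuing or corrupting pair $(A,A')$ exists. In (i) and (ii), any belief network sufficiently dominated by one agent has $G^{NS}(A)<0$. In (iii), every belief network has $G^{NS}(A)>0$.

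\paragraph{In the running example.}
The three communities agree about $\theta_{NE}$, so the margin is concave in $w$ and easy to maximize. Part (ii) keeps the same three signals and the same threshold of $70\%$. It becomes hard because there are many rival accounts of a failing vaccine, and the agents disagree about what each of them predicts.

\section{Discussion}\label{sec:discussion}

\paragraph{Why individual accuracy is not enough.}
Without the first term of \eqref{eq:misfit}, misfit would be linear in influence, as it is under belief-only learning. That term rewards a hypothesis for the disagreement among its readings, and the reward differs between hypotheses. It is not determined by how well each reading fits the data. Checking the interpreters one at a time therefore cannot, in general, establish that sharing is safe or that it is useless.

\paragraph{Limitations and future work.}
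Our results concern the logarithmic pool, long-run outcomes, and strict margins. The examples in Theorems~\ref{thm:lower} and~\ref{thm:universal} use readings that give some signals very small probability, and the signal set in Theorem~\ref{thm:universal} depends on the prescribed diagram. We do not optimize either feature. The margins in Theorem~\ref{thm:hard} are inverse-polynomial, and we make no claim about constant margins with bounded likelihood ratios, where sampling methods such as those of \cite{Cheng} become relevant.

\section{Conclusions}\label{sec:conclusions}

The single-interpreter condition of \cite{RC} becomes necessary and sufficient once it allows coalitions of $d+m-2$ agents for rescue and $d$ agents for corruption, and no smaller sizes will do. Under ETH, searching through such coalitions is optimal up to a constant in the exponent. With an unrestricted signal set, well-specification constrains the outcome only near the networks in which one agent supplies everyone's interpretation.

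\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section \ref{sec:coalitions}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $w\in\Delta(N)$, a hypothesis $\theta_0$, and a nonempty set $R\subseteq\Theta\setminus\{\theta_0\}$. We find $v\in\Delta(N)$ with at most $d+|R|-1$ nonzero entries such that
\begin{equation}\label{eq:sparse}
D_{\theta_0}(p,v)=D_{\theta_0}(p,w),
\qquad
\min_{\theta\in R}D_\theta(p,v)\ge\min_{\theta\in R}D_\theta(p,w).
\end{equation}
Let $\lambda_\theta$ be the affine function tangent to $D_\theta(p,\cdot)$ at $w$. By convexity, $\lambda_\theta\le D_\theta(p,\cdot)$. Maximize $t$ over $(v,t)\in\R^{n+1}$ subject to
\[
v\ge0,\qquad \sum_jv_j=1,\qquad l^v(\cdot\mid\theta_0)=l^w(\cdot\mid\theta_0),\qquad t\le\lambda_\theta(v)\quad(\theta\in R).
\]
The third condition consists of $d-1$ linear equations, one for each log-ratio against a reference signal. The feasible polyhedron contains $(w,\min_{\theta\in R}D_\theta(p,w))$, contains no line, and has $t$ bounded above. So the optimum is attained at a vertex $(v,t)$, and $v$ satisfies \eqref{eq:sparse}. At a vertex, $n+1$ linearly independent constraints are tight. At most $d+|R|$ of them are not of the form $v_j=0$. Hence $v$ has at most $d+|R|-1$ nonzero entries.

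For the maximum, apply this to a maximizer $w$, with $\theta_0=\ts$ and $R=\Theta\setminus\{\ts\}$. For the minimum, apply it to a minimizer $w$, with $\theta_0$ a best-fitting false hypothesis at $w$ and $R=\{\ts\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:criterion}]
Necessity follows from Theorem~\ref{thm:upper}. Conversely, by continuity a strict sign of $G(\bar f,w)$ persists at a nearby $w'\in\ri\Delta(N)$. The matrix whose rows all equal $w'$ is primitive and has stationary distribution $w'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $S=\{1,\dots,d\}$, $N=\{1,\dots,n\}$, and $f=(1-\delta,\frac{\delta}{d-1},\dots,\frac{\delta}{d-1})$, where $\delta>0$ is chosen last. Fix $\beta>0$ with $de^{-\beta\eta}<1$, and put
\[
c:=\log(1+e^{-\beta}/2),\qquad c':=\log(1+e^{-\beta}),\qquad\text{so that }0<c<c'.
\]

\emph{Step 1: two families of readings.} In the \emph{veto family}, agent $j$'s reading is proportional to $e^{-\beta\one\{s=j\}}$, and so is uniform if $j>d$. By \eqref{eq:misfit}, as $\delta\to0$ its misfit converges uniformly in $w$ to
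\[
V(w):=\beta w_1+\log\sum_{s=1}^de^{-\beta w_s}.
\]
In the \emph{linear family} with coefficients $r\in(0,\infty)^n$, agent $j$ gives weight $1$ to signal $1$ and weight $e^{-r_j/\delta}$ to each other signal. Its misfit is
\[
\log\bigl(1+(d-1)e^{-r\cdot w/\delta}\bigr)+r\cdot w-H(f),
\]
which converges uniformly to $r\cdot w$. Since $\sum_jw_j=1$, this limit can be any affine function that is positive on $\Delta(N)$.

We use three bounds on $V$:
\begin{align}
V(w)&<\beta w_1 &&\text{if }\min_jw_j\ge\eta,\label{eq:V1}\\
V(w)&\ge\beta w_1+c' &&\text{if $w_s=0$ for some }s\le d,\label{eq:V2}\\
V(w)&\ge c' &&\text{for all }w.\label{eq:V3}
\end{align}
The first follows from the choice of $\beta$. For the second, one term of the sum equals $1$ and another is at least $e^{-\beta}$. For the third, write $V(w)=\log(1+\sum_{s=2}^de^{\beta(w_1-w_s)})$.

\emph{Step 2: rescue.} Give $\ts$ the veto family. Give the rivals $\theta_0,\dots,\theta_{m-2}$ linear families with limiting misfits
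\[
c+\beta w_1\quad\text{for }\theta_0,
\qquad
c+(\beta/\eta)\,w_{d+k}\quad\text{for }\theta_k,\ 1\le k\le m-2.
\]
If $\min_jw_j\ge\eta$, all of these are at least $c+\beta w_1$, so the limiting margin exceeds $c$ by \eqref{eq:V1}. If some $w_j=0$, the limiting margin is at most $c-c'<0$. For $j\le d$ this follows from \eqref{eq:V2} and the rival $\theta_0$. For $j=d+k$ it follows from \eqref{eq:V3} and the rival $\theta_k$.

Since $d\ge2$, the bound \eqref{eq:V2} applies at every vertex. Thus all agents prefer the same rival $\theta_0$ to $\ts$, by at least $c'-c$ in the limit. By uniform convergence, all these signs hold for small $\delta$. In particular $G^{NS}(A)<0$ for every $A$. Since $G(f,\cdot)$ is continuous and negative on the compact boundary of $\Delta(N)$, it is negative on $\{\min_jw_j\le\eta'\}$ for some $\eta'>0$.

\emph{Step 3: corruption.} Now $n=d$. Give $\ts$ the linear family with limiting misfit $c+\beta w_1$, and give every false hypothesis the veto family. The limiting margin is $V(w)-c-\beta w_1$. By \eqref{eq:V1} it is below $-c$ when $\min_jw_j\ge\eta$. By \eqref{eq:V2} it is at least $c'-c$ on the boundary, which contains every vertex. We conclude as in Step~2.

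\emph{Step 4: separation.} A veto reading gives signal $1$ probability at most $1/(1+e^{-\beta})$. The linear readings used above give it probability at least $1-(d-1)e^{-c/\delta}$, and $f(1)=1-\delta$. For small $\delta$, the half-space $\{p(1)\le1-\delta/2\}$ therefore separates the first population, and $\{p(1)\ge1-2\delta\}$ separates the second.
\end{proof}

\subsection{Proofs of Section \ref{sec:phase}}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
In a well-specified population $D_{\ts}(f_j,e_j)=0$, so no false hypothesis is the unique minimizer at $(f_j,e_j)$. Thus (b) implies (a).

Assume (a), and add all vertices to $K_{\ts}$. The sets remain disjoint and compact. Choose $\rho>0$ such that points of different sets are at distance at least $\rho$. Choose $\kappa>0$ such that $\max_iw_i\le1-2\kappa$ on every $K_\theta$ with $\theta\ne\ts$. Let $Z_\theta\subseteq K_\theta$ be a finite set within distance $\rho/2$ of each point of $K_\theta$, and put $Z:=\bigcup_\theta Z_\theta$. Fix $\beta>0$ with
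\begin{equation}\label{eq:beta}
8|Z|e^{-\beta\rho^2}\le e^{-\beta\rho^2/4}.
\end{equation}

\emph{Construction.} Let $S=\Theta\times(N\sqcup Z)$ and $l_j(\cdot\mid\theta)=\sigma_\theta\otimes g^\theta_j$, where
\begin{gather*}
\sigma_\theta(\theta')=\frac{1+\one\{\theta'=\theta\}}{m+1},\\
g^\theta_j(i)\propto e^{\Lambda(\one\{i=j\}-1+\kappa)}\quad(i\in N),
\qquad
g^\theta_j(z)\propto b_\theta(z)\,e^{\beta(2z_j-\|z\|^2)}\quad(z\in Z).
\end{gather*}
Here $b_\theta$ equals $1$ on $Z_\theta$ and $8$ on $Z\setminus Z_\theta$, the weights of $g_j^\theta$ are normalized jointly, and $\Lambda$ will be large. Set $f_i=l_i(\cdot\mid\ts)$. The population is separated by the half-space in which the first coordinate equals $\ts$ with probability at least $3/(2m+2)$.

\emph{The misfits.} The pooled weights of $N$ and of $Z$ sum to
\[
U(w)=\sum_ie^{\Lambda(w_i-1+\kappa)},
\qquad
W_\theta(w)=e^{\beta\|w\|^2}\sum_{z\in Z}b_\theta(z)e^{-\beta\|w-z\|^2}.
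\]
A convex combination of the data has the form $p=\sigma_{\ts}\otimes g$, with $g(Z)\le8|Z|e^{2\beta-\Lambda\kappa}$. For $\theta\ne\ts$ we have $\Dkl{\sigma_{\ts}}{\sigma_\theta}=c:=(\log2)/(m+1)$. Hence \eqref{eq:misfit} gives
\begin{multline}\label{eq:gap}
D_{\theta'}(p,w)-D_\theta(p,w)
=c\bigl(\one\{\theta=\ts\}-\one\{\theta'=\ts\}\bigr)\\
+\log\frac{U(w)+W_{\theta'}(w)}{U(w)+W_\theta(w)}
+\sum_{z\in Z}g(z)\log\frac{b_\theta(z)}{b_{\theta'}(z)}.
\end{multline}
For large $\Lambda$, the last sum has absolute value at most $c/2$, uniformly in $p$.

\emph{The winner.} Let $w\in K_\theta$ and $\theta'\ne\theta$. Put $a:=\sum_{z\in Z_\theta}e^{-\beta\|w-z\|^2}$, so that $a\ge e^{-\beta\rho^2/4}$. By \eqref{eq:beta},
\[
a\le e^{-\beta\|w\|^2}W_\theta(w)\le2a,
\qquad
e^{-\beta\|w\|^2}W_{\theta'}(w)\ge8a.
\]
Thus $W_{\theta'}(w)\ge4W_\theta(w)$. If $\theta=\ts$, then \eqref{eq:gap} is at least $c/2$. If $\theta\ne\ts$, then for large $\Lambda$
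\[
U(w)\le ne^{-\Lambda\kappa}\le e^{-\beta\rho^2/4}\le W_\theta(w),
\]
so \eqref{eq:gap} is at least $\log\frac52-\frac32c>0$. This proves (b). Since $K_{\ts}$ contains every vertex, $G(f_i,e_j)>0$ for all $i,j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Apply Theorem~\ref{thm:universal} with $K_\theta=\{\max_jw_j\le1-\eta\}$ for one false $\theta$ and all other sets empty. Then $G(\bar f,\pi^{A'})<0$ for the stated pairs. Every agent reads its own data correctly, so $G^{NS}(A)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reversals}]
By \eqref{eq:misfit}, $\exp D_\theta(p,(1-t,t))$ is a sum of $d$ terms of the form $e^{a+bt}$. The zeros in question are therefore those of a real exponential sum with at most $2d$ terms. A nonzero sum with $k$ terms has at most $k-1$ real zeros, by the classical induction: divide by one exponential, differentiate, and apply Rolle's theorem.

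For the example, define $c_0,\dots,c_{2d-1}$ by
\[
\sum_kc_kx^k=(1+x)\prod_{i=1}^{d-1}\bigl(x^2+(2^i+2^{-i})x+1\bigr).
\]
Then $c_k=c_{2d-1-k}>0$, and $P(x):=\sum_k(-1)^kc_kx^k$ has the $2d-1$ simple roots $2^i$, $|i|\le d-1$. Let $S=\{0,2,\dots,2d-2\}$ and $a_s=s-(2d-1)/2$. Pairing each even index $s$ with the odd index $2d-1-s$ gives
\[
e^{-(2d-1)y/2}P(e^y)=\sum_{s\in S}c_se^{a_sy}-\sum_{s\in S}c_se^{-a_sy}.
\]
Since $a_0<0<a_{2d-2}$, there is $p\in\ri\Delta(S)$ with $\sum_sp(s)a_s=0$. Put $y_1=-d$, $y_2=d$, and
\[
l_j(s\mid\theta_1)\propto c_se^{-a_sy_j},\qquad l_j(s\mid\theta_2)\propto c_se^{a_sy_j}.
\]
With $y=(2t-1)d$, formula \eqref{eq:misfit} gives $D_{\theta_2}-D_{\theta_1}=\log\sum_sc_se^{a_sy}-\log\sum_sc_se^{-a_sy}$. This has the sign of $P(e^y)$, which changes at the $2d-1$ points $y=i\log2\in(-d,d)$.
\end{proof}

\subsection{Proofs of Section \ref{sec:complexity}}

\begin{proof}[Proof of Proposition \ref{prop:algorithm}]
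Take $x_j=\log l_j(\cdot\mid\theta)$ in \eqref{eq:misfit}. Its entries lie in $[-L,0]$, so the partial derivative $\sum_s(l^w(s\mid\theta)-p(s))x_j(s)$ has absolute value at most $L$. Thus $G(p,\cdot)$ is $2L$-Lipschitz in the $\ell_1$ norm.

Let $K=d+m-2$ for \textsc{Rescue} and $K=d$ for \textsc{Corruption}, and put $\Gamma=4KL/\gamma$. Enumerate the vectors of $\Delta(N)$ with at most $K$ nonzero entries, all multiples of $1/\Gamma$. There are at most $(n(\Gamma+1))^K=L^{O(K)}$ of them. One lies within $\ell_1$ distance $K/\Gamma$ of the optimizer given by Theorem~\ref{thm:upper}, so its margin is within $\gamma/2$ of the optimum. Evaluating all these margins to accuracy $\gamma/4$, for each $f_i$, decides the problem.
\end{proof}

We reduce from 1-in-3-SAT. The input has at most $\nu$ variables and at most $\nu$ clauses of three literals. A \emph{solution} makes exactly one literal of each clause true. The problem is NP-complete \cite{Schaefer}. The standard reduction from 3-SAT has linear size, so ETH and the sparsification lemma \cite{IPZ} give $\varepsilon_0>0$ for which it has no $O(2^{\varepsilon_0\nu})$-time algorithm.

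Fix $k\ge2$, and put $B=\lceil\nu/k\rceil$, $M=2^B$ and $n=kM$. After adding unused variables, split the variables into $k$ blocks of size $B$. Split the clauses into $k$ groups of size at most $B$, and number the clauses of each group from $0$. The agents are the $n$ pairs $(r,\alpha)$, where $\alpha\in\{0,\dots,M-1\}$ encodes an assignment to block $r$. For each group $h$, let
\[
\chi_h(r,\alpha):=\sum_i4^i\cdot\#\{\text{literals of clause $i$ of group $h$ made true by $(r,\alpha)$}\},
\qquad T_h:=\sum_i4^i,
\]
with both sums over the clauses of the group. These are integers in $[0,M^2)$. On $\Delta(N)$ define
\begin{gather*}
a_r=k\sum_\alpha w_{r\alpha},\qquad
b_r=k\sum_\alpha\alpha\,w_{r\alpha},\qquad
c_r=k\sum_\alpha\alpha^2w_{r\alpha},\\
z_h=k\sum_{r,\alpha}\chi_h(r,\alpha)w_{r\alpha}-T_h,
\qquad
P=\sum_{r=1}^k\bigl[(a_r-1)^2+4(a_rc_r-b_r^2)+z_r^2\bigr].
\end{gather*}
Constants are multiples of $\sum w_{r\alpha}=1$, so we regard affine functions as linear forms. The forms $a_r-1$, $a_r\pm c_r$, $c_r$, $2b_r$ and $z_r$ are bounded by $n^2$ in absolute value.

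\begin{lemma}[A quadratic in few linear forms]\label{lem:gadget}
If the formula has a solution, then at some $w$ we have $a_r=1$, $c_r=b_r^2$ and $z_r=0$ for all $r$, and hence $P=0$. If it has none, then $P>1/(4n^4)$ on $\Delta(N)$. At every vertex some $a_r$ vanishes, and $P\ge1$.
\end{lemma}

\begin{proof}
Put $y_{r\alpha}=kw_{r\alpha}$. Then
\[
a_rc_r-b_r^2=\sum_{\alpha<\alpha'}y_{r\alpha}y_{r\alpha'}(\alpha-\alpha')^2\ge0,
\]
so all three kinds of terms in $P$ are nonnegative. The claim about vertices follows from $k\ge2$. Given a solution $(\alpha_1,\dots,\alpha_k)$, take $w_{r\alpha_r}=1/k$ for each $r$.

Conversely, suppose $P(w)\le\xi^2$, where $\xi=1/(2n^2)$. Then $|a_r-1|\le\xi$ and $|z_r|\le\xi$. Let $\alpha_r$ maximize $y_{r\alpha}$, so that $y_{r\alpha_r}\ge1/(2M)$. The displayed identity gives $\sum_{\alpha\ne\alpha_r}y_{r\alpha}\le M\xi^2/2$. Therefore
\[
\sum_\alpha\bigl|y_{r\alpha}-\one\{\alpha=\alpha_r\}\bigr|\le\xi+M\xi^2\le2\xi,
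\]
and for every $h$,
\[
\Bigl|\sum_r\chi_h(r,\alpha_r)-T_h\Bigr|\le\xi+2k\xi M^2=\xi+\frac1k<1.
\]
The left side is an integer, so it vanishes. A clause has at most three true literals, so the base-$4$ digits of $\sum_r\chi_h(r,\alpha_r)$ count the true literals of the clauses in group $h$. Each count is therefore $1$, and $(\alpha_1,\dots,\alpha_k)$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We build the populations with real entries and round them in Step~5.

\emph{Step 1: writing $P$ as a difference of misfits.} Let $q=3k$ and $R=3n^4$. Define linear maps $X,Y:\R^N\to\R^q$ as follows. The coordinates of $Xw$ are $3n^2(a_r-1)$, $3n^2(a_r+c_r)$ and $3n^2z_r$. Those of $Yw$ are $3n^2(a_r-c_r)$, $6n^2b_r$, the constant $1$, and $k-1$ zeros. On $\Delta(N)$ all coordinates are bounded by $R$, and
\[
Q(w):=\|Xw\|^2-\|Yw\|^2=9n^4P(w)-1.
\]
By Lemma~\ref{lem:gadget}, $Q=-1$ somewhere if there is a solution, and $Q\ge1$ everywhere otherwise. In both cases $Q\ge1$ at the vertices.

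For $x\in\R^q$, let $g[x]$ be the distribution on $\{1,\dots,q\}\times\{+,-\}$ with $g[x](i,\pm)\propto e^{\pm x_i}$. Pooling these distributions averages their parameters, and
\[
J(x):=\Dkl{g[0]}{g[x]}=\log\Bigl(\frac1q\sum_i\cosh x_i\Bigr).
\]
We have $0\le\cosh y-1-y^2/2\le y^4/20$ for $|y|\le1$, and $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$. Hence $|J(x)-\|x\|^2/(2q)|\le\|x\|_\infty^4/4$ when $\|x\|_\infty\le1$. Put $\tau=1/(2qR^2)$, $\gamma_0=\tau^2/(4q)$, and $\Phi_t(w)=J(t\tau Xw)-J(t\tau Yw)$ for $t\in[0,1]$. Then $|\Phi_t-2t^2\gamma_0Q|\le(t\tau R)^4/2\le t^2\gamma_0$, so
\begin{equation}\label{eq:Phi}
\Phi_t(w)\le-t^2\gamma_0\ \text{ if }Q(w)=-1,
\qquad
\Phi_t(w)\ge t^2\gamma_0\ \text{ if }Q(w)\ge1.
\end{equation}

\emph{Step 2: problem (i).} Let $S=\{\mathsf u,\mathsf v\}\times\{1,\dots,q\}\times\{+,-\}$, so $d=12k$. Let $f$ be uniform, $\Theta=\{\ts,\theta\}$, and
\[
l_j(\cdot\mid\ts)=(\tfrac45,\tfrac15)\otimes g[\tau Xe_j],
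\qquad
l_j(\cdot\mid\theta)=(\tfrac15,\tfrac45)\otimes g[\tau Ye_j].
\]
The first coordinate contributes equally to both misfits, so $G(f,w)=-\Phi_1(w)$. By \eqref{eq:Phi}, $\max_wG(f,w)$ is at least $\gamma_0$ if there is a solution and at most $-\gamma_0$ otherwise. In both cases $G(f,e_j)\le-\gamma_0$ for all $j$.

\emph{Step 3: problem (iii).} Exchange $X$ and $Y$ in Step~2, and set $f_j=l_j(\cdot\mid\ts)$. Add an agent $0$ with
\[
f_0=l_0(\cdot\mid\ts)=(\tfrac12,\tfrac12)\otimes g[0],
\qquad
l_0(\cdot\mid\theta)=(\tfrac15,\tfrac45)\otimes g[0].
\]
The population is well specified. Write an influence vector as $\tilde w=(1-t,tw)$, with $t\in[0,1]$ and $w\in\Delta(N)$. The pooled reading of $\ts$ has odds $4^t$ on the first coordinate, and
\[
G(f_0,\tilde w)=\bigl[\log\cosh(\log2)-\log\cosh(t\log2)\bigr]+\Phi_t(w).
\]
If there is a solution, this is at most $-\gamma_0$ for $t=1$ and a suitable $w$. If there is none, both terms are nonnegative. The first exceeds $0.16$ for $t\le\frac12$, and the second is at least $\gamma_0/4$ for $t\ge\frac12$. So $G(f_0,\tilde w)\ge\gamma_0/4$ for all $\tilde w$.

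It remains to consider $f_j$ with $j\ne0$. The function $\frac45\log x+\frac15\log(1-x)$ increases on $[\frac12,\frac45]$, so the first coordinate contributes at least $\frac45\log\frac52+\frac15\log\frac58>0.6$ to the margin. The other coordinates contribute at least $-4\tau R>-0.1$, because $|\log(g[x]/g[x'])|\le2\|x-x'\|_\infty$ pointwise. Hence $G(f_j,\tilde w)>\frac12$ for all $\tilde w$.

\emph{Step 4: problem (ii).} Let $\Psi$ be the list of the $5k$ functions $\pm(a_r-1)$, $\pm z_r$ and $b_r^2-c_r$. Each has the form $\psi=\lambda_\psi+y_\psi^2$, with linear forms $\lambda_\psi,y_\psi$ bounded by $n^2$. If there is a solution, they have a common zero. Put $\epsilon=1/(12n^7)$. If all $\psi(w)\ge-\epsilon$, then
\[
a_rc_r-b_r^2=(a_r-1)c_r+(c_r-b_r^2)\le\epsilon(n^2+1),
\]
and so $P(w)\le k\epsilon(4n^2+6)\le3n^3\epsilon=1/(4n^4)$, using $k\le n/2$ and $n\ge4$. By Lemma~\ref{lem:gadget}, if there is no solution then $\min_\psi\psi(w)<-\epsilon$ for every $w$. At a vertex, $\min_\psi\psi\le-1$ in either case.

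Let $S=\{\mathsf v,\mathsf u_1,\mathsf u_2\}$, $f=(\frac12,\frac14,\frac14)$, and $h[x,y]\propto(2e^x,e^y,e^{-y})$. Pooling again averages parameters, and
\[
F(x,y):=\Dkl{f}{h[x,y]}=\log\frac{e^x+\cosh y}{2}-\frac x2,
\qquad F(\pm\log4,0)=\log\tfrac54.
\]
Since $F$ is a smooth function of $(x,y^2)$, Taylor's theorem gives an absolute constant $C_1$ with
\[
\Bigl|F(\log4+x,y)-\log\tfrac54-\frac{3x+y^2}{10}\Bigr|\le C_1(x^2+y^4)
\qquad(|x|,|y|\le1).
\]
In this step let $\tau=1/(C_2n^8)$, for a sufficiently large absolute constant $C_2$, and let $\gamma_0=\tau^2\epsilon/40$. Introduce one false hypothesis $\theta_\psi$ for each $\psi\in\Psi$, so $m=5k+1$, and set
\[
l_j(\cdot\mid\ts)=h[-\log4,0],
\qquad
l_j(\cdot\mid\theta_\psi)=h\Bigl[\log4+\tfrac{\tau^2}{3}\bigl(\lambda_\psi(e_j)+\tfrac\epsilon2\bigr),\ \tau y_\psi(e_j)\Bigr].
\]
Then
\[
\Bigl|G(f,w)-\frac{\tau^2}{10}\Bigl(\min_\psi\psi(w)+\frac\epsilon2\Bigr)\Bigr|\le2C_1\tau^4n^8\le\gamma_0.
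\]
Hence $\max_wG(f,w)$ is at least $\gamma_0$ if there is a solution and at most $-\gamma_0$ otherwise. In both cases $G(f,e_j)\le-\gamma_0$ for all $j$.

\emph{Step 5: rounding and separation.} Replace each reading by a rational distribution whose log-probabilities are within $\gamma_0/32$ of the exact ones. Leave agent $0$ unchanged. Pooled log-probabilities change by at most $\gamma_0/16$, so each margin on fixed data changes by at most $\gamma_0/8$. In Step~3 we also replace $f_j$, $j\ne0$, by the rounded reading of $\ts$, which preserves well-specification. The pooled log-likelihood ratios there are bounded by $2$, so the margins on these data remain above $\frac14$. All three reductions are therefore valid with $\gamma=1/\lceil8/\gamma_0\rceil$.

In each population, the data and the readings of $\ts$ give $\mathsf v$ probability below $0.7$, and all other readings give it more. The populations are thus separated. Since $1/\gamma_0$, $d$, $m$ and $\nu$ are polynomially bounded in $n$, the construction time and the input length are at most $n^C$ for an absolute constant $C$.

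\emph{Step 6: conclusion.} Taking $k=\nu$ gives $n=2\nu$, which proves NP-hardness. For the ETH bound, fix $K\ge24$ and take $k=\lfloor K/12\rfloor\ge K/24$. Then $\max(d,m)\le K$ and $L\le n^C=O(2^{C\nu/k})$. Let $c=\varepsilon_0/(24C)$. An algorithm with running time $O(L^{cK})$ would take time $O(2^{\varepsilon_0\nu})$ on these inputs. The construction obeys the same bound once $k\ge C/\varepsilon_0$. This contradicts the choice of $\varepsilon_0$.
\end{proof}

\end{document}
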